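# HOW FAST CAN THE RELAXATION VANISH IN INERTIAL HYBRID ALGORITHMS WITH A GENERALIZED CONTRACTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nested form of an inertial hybrid algorithm for monotone inclusions in Hilbert spaces. Each step projects $f(x_n)$ onto the intersection of all the half-spaces found so far, where $f$ is a Meir-Keeler contraction. The relative depth $\kappa_n$ of the cuts is usually assumed to stay away from zero. For nonincreasing $\kappa_n$ we determine exactly how far this assumption can be weakened. For the whole Meir-Keeler class it cannot be weakened at all. For mappings which shorten small distances $t$ by a multiple of $t^{1+a}$, where $a>0$, the exact condition is $\limsup\kappa_n(\log n)^{4/a}=\infty$. Both lower bounds hold in $\ell_2$ for all inertial parameters in $[0,1]$. For Banach contractions, whatever their constant, $\sum\kappa_n=\infty$ suffices even without monotonicity. This condition is also necessary when the inertial parameters stay away from $1$.

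**Key Words and Phrases**: Shrinking projection method, Meir-Keeler contraction, inertial term, relaxation parameter, lower bound, zero problem.

**2020 Mathematics Subject Classification**: 47H05, 47H09, 47H10, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space, let $S:H\to H$ be $\nu$-inverse strongly monotone and let $T:H\to2^H$ be maximal monotone. We consider the inclusion
$$0\in(S+T)x,\tag{1.1}$$
and assume that its solution set $\Gamma$ is nonempty. For $0<\lambda\le2\nu$, the forward-backward operator $U=(I+\lambda T)^{-1}(I-\lambda S)$ is nonexpansive and has $\Gamma$ as its fixed point set.

Relaxed iterations of $U$ converge weakly under a divergent-series condition on the parameters [14]. Nakajo and Takahashi [13] obtained strong convergence by projecting a fixed anchor onto two half-spaces, in the manner of Haugazeau. Takahashi, Takeuchi and Kubota [16] kept all the half-spaces, and Kimura and Takahashi [9] analysed this shrinking projection method through Mosco convergence. Kimura and Nakajo [8] then replaced the anchor by $f(x_n)$, where $f$ is a Meir-Keeler contraction; see also [18].

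Jolaoso, Khamsi, Mewomo and Okeke [7, Theorem 3.1] added an inertial term and a parameter $\gamma_n$ which relaxes the half-spaces. We study their algorithm in the following form. Given $x_0,x_1\in H$, compute
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\alpha_n)y_n+\alpha_nUy_n,\\ D_n=\{z\in H:\langle y_n-z_n,\,z-y_n-\gamma_n(z_n-y_n)\rangle\le0\},\\ x_{n+1}=P_{D_1\cap\dots\cap D_n}f(x_n),\quad n\ge1,\end{cases}\tag{1.2}$$
where $\theta_n\in[0,1]$, $\alpha_n\in(0,1]$ and $\gamma_n\in(0,\frac12]$. The intended limit is the unique point $\bar x=P_\Gamma f(\bar x)$.

The scheme printed in [7] projects onto $D_n\cap Q_n$ instead, where $Q_n=\{z:\langle f(x_n)-x_n,x_n-z\rangle\ge0\}$. Its proof treats these sets as decreasing, and (1.2) makes them so. Some change is necessary. Indeed, for $H=\mathbb R$, $S=T=0$, $f(x)=x/2$ and $x_0=x_1=1$, the printed scheme stops at a nonzero point although $\bar x=0$.

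The two relaxation parameters enter (1.2) only through the *depth*
$$\kappa_n=\alpha_n\gamma_n\in(0,\tfrac12].$$
The hybrid results above keep the depth away from zero, at least along a subsequence. We know of no earlier result for a moving anchor which allows $\kappa_n\to0$. Since Suzuki [15] showed that Halpern's iteration accepts Meir-Keeler contractions under unchanged parameter conditions, one might expect the admissible decay to be independent of $f$. We show that it depends strongly on $f$, and we find it exactly for three classes of mappings (Corollary 3.4).

## 2. Preliminaries

A mapping $f:H\to H$ is called

(i) a *Banach contraction* if it is $\rho$-Lipschitz for some $\rho<1$;

(ii) a *contraction of order* $a>0$ if, for some $c\in(0,1)$ and all $x,y$,
$$\|f(x)-f(y)\|^2\le\big(1-c\min\{1,\|x-y\|\}^a\big)\|x-y\|^2;$$

(iii) a *Meir-Keeler contraction* [12] if for each $\varepsilon>0$ there is $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$.

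Each class is contained in the next. Class (ii) consists of the weak contractions of [1] whose gauge is a multiple of $t^{1+a}$ near zero.

Put $G=I-U$. Then $\langle Gx-Gy,x-y\rangle\ge\frac12\|Gx-Gy\|^2$, so $G$ is monotone and $2$-Lipschitz. Write $g_n=Gy_n$ and $v_n=f(x_{n-1})-x_n$. We have
$$D_n=\{z:\langle g_n,y_n-z\rangle\ge\kappa_n\|g_n\|^2\}\supset\Gamma.$$
Thus (1.2) is well defined, and for $m>n\ge2$,
$$\langle g_n,y_n-x_m\rangle\ge\kappa_n\|g_n\|^2,\qquad\langle v_n,x_n-x_m\rangle\ge0.\tag{2.1}$$

The first lemma is the known part of the theory [7, 8].

**Lemma 2.1.** *If $f$ is a Meir-Keeler contraction, then $x_n$ converges strongly to some $x^*$. If $Gx^*=0$, then $x^*=\bar x$. This is the case when $\limsup\kappa_n>0$.*

*Proof.* Let $\Omega=\bigcap_nD_n$ and let $x^*$ be the fixed point of the Meir-Keeler contraction $P_\Omega f$. Since the sets decrease, $P_{D_1\cap\dots\cap D_n}f(x^*)\to x^*$ by [17]. By [15], for each $\varepsilon>0$ there is $r<1$ such that $\|f(x)-f(y)\|\le\max\{\varepsilon,r\|x-y\|\}$. Hence
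$$\|x_{n+1}-x^*\|\le\max\{\varepsilon,r\|x_n-x^*\|\}+o(1),$$
which gives $x_n\to x^*$. If $x^*\in\Gamma\subset\Omega$, then $x^*=P_\Gamma f(x^*)$. Finally, $g_n\to Gx^*$ and $\kappa_n\|g_n\|\le\|y_n-x_{n+1}\|\to0$. ∎

The next lemma is the extension theorem of Grünbaum and Zarantonello [3]. We include a proof.

**Lemma 2.2.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\varphi(0)=0$. A mapping from a subset of $H$ into $H$ which satisfies $\|f(x)-f(y)\|^2\le\varphi(\|x-y\|^2)$ extends to $H$ with the same property.*

*Proof.* By Zorn's lemma and weak compactness of balls, it suffices to extend from a finite set to one more point, which we take to be $0$. By the minimax theorem, this is possible if
$$\mathbb E\varphi(\|X-X'\|^2)\le2\,\mathbb E\varphi(\|X\|^2)$$
for all independent, identically distributed $X,X'$ in that set. On finitely many arguments, $\varphi$ agrees with a nonnegative combination of functions $\min\{s,b\}$. For such a function, the event $\|X\|^2,\|X'\|^2\le b$ contributes at most $2\mathbb E[\|X\|^2;\|X\|^2\le b]$ to the left side. Its complement contributes at most $2b\,\mathbb P(\|X\|^2>b)$. ∎

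The last two lemmas express the two sides of the classical logarithmic bound for triangular truncation [10].

**Lemma 2.3.** *If $0<\varepsilon\le1/(1+\log N)$, then some Euclidean space contains vectors $\xi_n,\zeta_n$, $1\le n\le N$, such that $\|\xi_n\|=1$, $\|\zeta_n\|\le1$, $\langle\xi_n,\xi_m\rangle$ depends only on $n-m$, and $\langle\zeta_m,\xi_n\rangle=\varepsilon\mathbf 1_{\{n\le m\}}$.*

*Proof.* Let $D(\omega)=\sum_{j=0}^{N-1}e^{ij\omega}$ and $L=\frac1{2\pi}\int_{-\pi}^\pi|D|\le1+\log N$. Regard $L^2(|D|\,d\omega/(2\pi L))$ as a real space, and take $\xi_n=e^{in\omega}$ and $\zeta_n=\varepsilon Le^{in\omega}\overline D/|D|$. ∎

**Lemma 2.4.** *Suppose that $\|\xi_i-\xi_1\|^2$, $\|\zeta_i-\zeta_1\|^2$ and $|\langle\zeta_1,\xi_i-\xi_1\rangle|$ are at most $\sigma$ for $1\le i\le N$. Then*
$$\sum_{i<j}\frac{\langle\zeta_i+\zeta_j,\xi_i-\xi_j\rangle}{j-i}\le4\pi N\sigma.$$

*Proof.* Put $\xi_i'=\xi_i-\xi_1$, $\zeta_i'=\zeta_i-\zeta_1$ and $c_i=\langle\zeta_1+\zeta_i,\xi_i'\rangle$. Then $|c_i|\le3\sigma$, and the numerator equals $c_i-c_j+\langle\zeta_j',\xi_i'\rangle-\langle\zeta_i',\xi_j'\rangle$. Now apply Hilbert's inequality [4]: the matrix with entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. ∎

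## 3. Main results

We begin with the lower bound. It holds even when $U$ is the exact projection onto the solution set.

**Theorem 3.1.** *Let $\{\theta_n\}\subset[0,1]$ be arbitrary, and let $\{\kappa_n\}$ be nonincreasing with limit $0$. Then there are a nonempty closed convex set $\Gamma\subset\ell_2$, a Meir-Keeler contraction $f$ and a point $x_0=x_1$ such that (1.2), with $S=0$ and $T$ the normal cone of $\Gamma$, satisfies*
$$\operatorname{dist}(x_n,\Gamma)\ge1\quad\text{for all }n.$$
*If $a>0$ and $\kappa_n(\log n)^{4/a}$ is bounded, then $f$ can be chosen to be a contraction of order $a$.*

*Proof.* We prescribe the iterates first, and then construct $\Gamma$ and $f$.

**Step I: The iterates and the cuts.** For $n\ge2$, let $r_n\le1$ be the power of $2$ with $r_n^2/4<\kappa_n\le r_n^2$. The indices with a common value $r_n=r_B$ form a finite interval $B$, which we call a block. Choose positive numbers
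$$\varepsilon_B\le\min\{1/16,\ 1/(1+\log|B|)\}$$
which decrease from block to block and have a finite sum $M$.

If $\kappa_n(\log n)^{4/a}$ is bounded, then $\log|B|\le\log\max B=O(r_B^{-a/2})$. In this case we take $\varepsilon_B=c_0r_B^{a/2}$ with a small $c_0>0$.

For each block take vectors $\xi_n,\zeta_n$, $n\in B$, from Lemma 2.3 with $\varepsilon=\varepsilon_B$. Place different blocks in orthogonal subspaces of $\ell_2$, all orthogonal to an orthonormal sequence $e_0,e_1,\dots$. Put $\bar\tau=1+1/\kappa_2$ and $R=4(\bar\tau+1)$. Define
$$g_1=\frac{e_0}{1-\kappa_1},\qquad x_0=x_1=\kappa_1g_1+Le_1,$$
where $L$ will be chosen in Step III. For $n\ge2$, define
$$x_n=Rr_n(2e_n+\xi_n),\qquad b_n=\frac{r_n}R(\tau_ne_n+\zeta_n),\qquad g_n=e_0+b_n,$$
with $\tau_n\in[0,\bar\tau]$. Thus $\|b_n\|\le r_n/4$. Let $y_n$ be given by (1.2).

All products $\langle g_n,x_m\rangle$ are nonnegative, and they vanish for $m>n$. If $n\in B$, then $\langle g_n,x_n\rangle=r_n^2(2\tau_n+\varepsilon_B)$, while $\langle g_n,x_m\rangle\le\varepsilon_Br_n^2$ for $2\le m<n$ and $\langle g_n,x_1\rangle\le1$.

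We choose $\tau_n$ so that
$$\langle g_n,y_n\rangle=\kappa_n\|g_n\|^2.\tag{3.1}$$
For $\tau_n=0$, the left side is at most $2\varepsilon_Br_n^2<\kappa_n$. For $\tau_n=\bar\tau$, it is at least $2r_n^2\ge\kappa_n\|g_n\|^2$. So a suitable $\tau_n$ exists by continuity, and it does not depend on $L$. Equation (3.1) also holds for $n=1$.

**Step II: The solution set.** Let $\Gamma$ be the closed convex hull of the points $y_m-g_m$. We claim that $P_\Gamma y_n=y_n-g_n$, that is,
$$\langle g_n,y_m-g_m\rangle\le\langle g_n,y_n-g_n\rangle\quad\text{for all }m.\tag{3.2}$$
We have $\langle e_0,y_m-g_m\rangle\le-1$, with equality for $m=1$. This proves (3.2) for $n=1$. It also gives $\operatorname{dist}(x_n,\Gamma)\ge1$ for all $n$.

Now let $n\in B$. By (3.1), the right side of (3.2) is at least $-1+\frac3{16}r_n^2$. The left side equals $-1$ for $m=1$. For $m\notin\{1,n\}$, it is at most
$$2\varepsilon_Br_n^2-1-\langle b_n,b_m\rangle\le-1+\tfrac18r_n^2+\tfrac1{16}r_n^2,$$
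because $b_m\perp b_n$ unless $m\in B$. This proves the claim.

Since $U=P_\Gamma$, we obtain $Gy_n=g_n$ and $D_n=\{z:\langle g_n,z\rangle\le0\}$. In particular, $x_{n+1}$ lies on the boundary of each of $D_1,\dots,D_n$.

**Step III: The contraction.** Put $w_1=0$ and, for $n\in B$,
$$w_n=\varepsilon_Bb_n+\sum_{B'\text{ before }B}\varepsilon_{B'}b_{\max B'}.$$
Define $f(x_n)=x_{n+1}+Me_0+w_n$ for $n\ge1$. The vector $Me_0+w_n$ is a nonnegative combination of $g_1,\dots,g_n$. Hence $x_{n+1}=P_{D_1\cap\dots\cap D_n}f(x_n)$. It remains to extend $f$.

Let $2\le n<m$ with $n\in B$, and write $r=r_B$ and $\varepsilon=\varepsilon_B$. We have $\|x_n-x_m\|^2\le12R^2r^2$, and
$$\|w_n-w_m\|\le\frac{\varepsilon r}4\Big(2+\frac12+\frac14+\cdots\Big)\le\varepsilon r.$$
Since $w_k\perp x_j$ for $j>k$, it follows that
$$\|f(x_n)-f(x_m)\|^2\le\|x_{n+1}-x_{m+1}\|^2-2\langle w_m,x_{n+1}\rangle+\varepsilon^2r^2.$$

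Suppose first that $n+1\in B$. Then $\langle w_m,x_{n+1}\rangle\ge\varepsilon^2r^2$. Moreover, $\|x_{n+1}-x_{m+1}\|^2\le\|x_n-x_m\|^2$, as the following cases show:

- If $m+1\in B$, the two sides are equal.
- If $m=\max B$, the left side is at most $\frac{25}4R^2r^2$ and the right side is at least $8R^2r^2$.
- If $m\notin B$, both pairs are orthogonal, and $\|x_k\|^2=5R^2r_k^2$ is nonincreasing.

Suppose next that $n=\max B$. Then $\langle w_m,x_{n+1}\rangle\ge0$, and
$$\|x_{n+1}-x_{m+1}\|^2\le\tfrac74R^2r^2+\|x_m\|^2=\|x_n-x_m\|^2-\tfrac{13}4R^2r^2.$$

In both situations,
$$\|f(x_n)-f(x_m)\|^2\le\|x_n-x_m\|^2-\varepsilon^2r^2.\tag{3.3}$$

Choose a nondecreasing $\chi:(0,\infty)\to(0,\frac12]$ with $\chi(12R^2r_B^2)\le\varepsilon_B^2/(12R^2)$ for every $B$. Put $\varphi(s)=s-\int_0^s\chi$. By (3.3),
$$\|f(x_n)-f(x_m)\|^2\le\varphi(\|x_n-x_m\|^2)$$
for $n,m\ge2$. The values $f(x_n)$ are bounded independently of $L$, and $\varphi(s)\ge s/2$. So this inequality also holds for $n=1$ when $L$ is large.

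Lemma 2.2 now extends $f$ to $\ell_2$. The extension is a Meir-Keeler contraction, because $\varphi$ is continuous and increasing with $\varphi(s)<s$ for $s>0$. When $\varepsilon_B=c_0r_B^{a/2}$, we may take $\chi(s)=c_1\min\{1,s\}^{a/2}$ with a small $c_1>0$. Then $f$ has order $a$. ∎

The next result shows that the exponent $4/a$ is exact.

**Theorem 3.2.** *Let $f$ be a contraction of order $a>0$, and let $\{\theta_n\}\subset[0,1]$. If $\{\kappa_n\}$ is nonincreasing and $\limsup\kappa_n(\log n)^{4/a}=\infty$, then the sequence (1.2) converges strongly to $\bar x$.*

*Proof.* Suppose that $Gx^*\ne0$. By Lemma 2.1, it suffices to deduce that $\kappa_{2N}\le C\Lambda$ for large $N$, where $\Lambda=(\log N)^{-4/a}$. In this proof, constants do not depend on $N$.

**Step I: An averaged inequality.** Let $m>n$ be large. Since $f(x_{n-1})=x_n+v_n$, the hypothesis on $f$ and (2.1) give
$$\begin{aligned}2\langle v_n+v_m,x_n-x_m\rangle&\ge-2\langle v_n-v_m,x_n-x_m\rangle\\&\ge\|x_n-x_m\|^2-\|x_{n-1}-x_{m-1}\|^2+\|v_n-v_m\|^2+c\|x_{n-1}-x_{m-1}\|^{2+a}.\end{aligned}$$
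In Steps I and II, extend $(x_n,v_n)_{N<n\le2N}$ periodically, and let $\mathbb E$ denote the mean over a period. Put
$$X_j=\mathbb E\|x_n-x_{n+j}\|^2,\qquad V_j=\mathbb E\|v_n-v_{n+j}\|^2,\qquad Z_j=V_j+cX_j^{1+a/2}.$$
For $m=n+j$, the inequality above remains valid for all but $j+1$ values of $n$ in a period. All its terms are bounded. Jensen's inequality therefore yields
$$Z_j\le2\,\mathbb E\langle v_n,x_{n-j}-x_{n+j}\rangle+Cj/N.\tag{3.4}$$

**Step II: The iterates move little over some long lag.** For $k\ge1$, let $\bar X_k$ and $\bar V_k$ be the means of $X_j$ and $V_j$ over $2^k<j\le2^{k+1}$. Put
$$\Phi_k=\sum_{j\le2^k}\frac{Z_j}j,\qquad d_k=\Phi_{k+1}-\Phi_k,\qquad\bar d_k=\sum_{i\ge0}2^{-i-1}d_{k+i}.$$
Then $\frac12(\bar V_k+c\bar X_k^{1+a/2})\le d_k\le C$. Hence $(\bar V_k\bar X_k)^{1/2}\le Cd_k^q$, where $q=\frac12+\frac1{2+a}<1$.

For $J\ge2$ and $|\omega|\le\pi$, we have the elementary bounds
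$$\Big|\sum_{j\le J}\frac{\sin j\omega}j\Big|\le C\min\{1,J|\omega|\}\le C\sum_{i\ge0}2^{-i}\min\{1,2^iJ|\omega|\}^2,$$
$$\min\{1,J|\omega|\}^2\le\frac CJ\sum_{J<j\le2J}|1-e^{\mathrm ij\omega}|^2.$$
Divide (3.4) by $j$ and sum. Parseval's identity on $\mathbb Z/N\mathbb Z$, these bounds and the Cauchy-Schwarz inequality give
$$\Phi_k\le C\sum_{i\ge0}2^{-i}(\bar V_{k+i}\bar X_{k+i})^{1/2}+C2^k/N\le C\bar d_k^{\,q}+C2^k/N.$$

Let $\Psi_k=\Phi_k+\bar d_k$ and $L=\lfloor\frac16\log_2N\rfloor$. Then
$$\Psi_{k+1}-\Psi_k=\bar d_k,\qquad\Psi_k\le C_1\bar d_k^{\,q}+C_1N^{-1/2}\quad(k\le3L).$$
Put $\beta=1/q-1$. We claim that $\Psi_{2L}\le CL^{-1/\beta}$. This is clear if $\Psi_{2L}\le2C_1N^{-1/2}$. Otherwise, for $2L\le k\le3L$ we have $\Psi_k\le C$ and $\Psi_{k+1}\ge\Psi_k+\Psi_k^{1+\beta}/C$. Thus $\Psi_k^{-\beta}-\Psi_{k+1}^{-\beta}\ge1/C$, and summation proves the claim.

Consequently, some $k\in[L,2L)$ satisfies
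$$d_k\le2\bar d_k\le CL^{-1-1/\beta}=CL^{-(4+2a)/a}.$$
Put $J=2^k$, so that $\frac12N^{1/6}\le J\le N^{1/3}$. Since $X_1\le2X_j+2X_{j+1}$ for every $j$, we obtain
$$\bar X_k+X_1\le C\Lambda.\tag{3.5}$$

**Step III: The cuts are shallow.** We return to the original sequence. Put $\kappa=\frac12\kappa_{2N}\|Gx^*\|^2$ and $\psi_n=\langle Gx_{n-1},x_n-x_{n-1}\rangle$. For $N\le n<2N$, inequality (2.1) with $m=n+1$ gives
$$\psi_{n+1}^++\kappa\mathbf 1_{\{\psi_{n+1}>0\}}\le\psi_n^++C\big(\|x_n-x_{n-1}\|^2+\|x_{n+1}-x_n\|^2\big).$$
Summing and using (3.5), we get $\kappa\,\#\{N<n\le2N:\psi_n>0\}\le CN\Lambda$. By (3.5) again, there is $p\in(N,2N-2J]$ for which the mean of
$$\|x_n-x_p\|^2+\|x_n-x_{n-1}\|^2+\kappa\mathbf 1_{\{\psi_n>0\}}$$
over $p+J<n\le p+2J$ is at most $C_2\Lambda$. For at least $J/2$ of these indices, the expression is at most $2C_2\Lambda$.

If $\kappa\le2C_2\Lambda$, we are done. Otherwise $\psi_n\le0$ at each such index. For any two of them, $n<m$, inequality (2.1) then gives
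$$\kappa\le\langle g_n,y_n-x_m\rangle\le\langle Gx_p,x_n-x_m\rangle+C\Lambda.$$
Summing over successive such indices yields $\kappa\le C/J+C\Lambda\le C\Lambda$. ∎

For Banach contractions, the logarithmic obstruction disappears entirely.

**Theorem 3.3.** *Let $f$ be a Banach contraction and let $\{\theta_n\}\subset[0,1]$. If $\sum\kappa_n=\infty$, then the sequence (1.2) converges strongly to $\bar x$.*

The proof is an induction on the total size of the Lagrange multipliers. This device is modelled on the extrapolation of Carleson measures [11]. The summation over scales in Step V is in the spirit of [2, 6], and uses dyadic refinement of Riemann sums as in the sewing argument [5].

*Proof.* Suppose that $Gx^*\ne0$. By Lemma 2.1, $\kappa_n\to0$. We shall prove that $\sum\kappa_n<\infty$.

**Step I: Multipliers and sizes.** Since $x_n$ is a projection onto a polyhedron, we can write
$$v_n=\sum_{k<n}t_{nk}g_k,\qquad t_{nk}\ge0,$$
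where $t_{nk}>0$ only if $x_n$ lies on the boundary of $D_k$. Thus
$$t_{nk}\langle g_k,x_n-x_m\rangle\ge0\quad\text{for all }m>k.\tag{3.6}$$
For $z\in\Gamma$ we have $\langle v_n,x_n-z\rangle\ge\sum_kt_{nk}(\frac12-\kappa_k)\|g_k\|^2$. The left side is bounded and $g_k\to Gx^*\ne0$. Hence there are $N_0\ge2$ and $M$ such that $\sum_{k\ge N_0}t_{nk}\le M$ for all $n$.

From now on, all intervals of indices lie in $[N_0,\infty)$. Constants $C,C_0,C_1$ depend only on $M$ and on the contraction constant $\rho$. Define
$$h(p,q)=\langle Gx_p,x_p-x_q\rangle,$$
$$s(p,q)=\max_{p\le i,j,k\le q}\max\big\{\|x_i-x_j\|^2,\ |\langle Gx_k,x_i-x_j\rangle|\big\},\qquad s_n=s(n-1,n).$$
We call $s(p,q)$ the size of $[p,q]$. By (2.1), $\kappa_n\|g_n\|^2\le C(s_n+s_{n+1})$. So it suffices to prove $\sum s_n<\infty$.

We record two estimates. First, suppose that $x_p,\dots,x_q$ have diameter at most $d$. Fix $k\in[p,q]$ and let $\phi_n=\langle Gx_k,x_n\rangle+\text{const}$. Then (2.1) gives
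$$\phi_m-\phi_n\le(\phi_n-\phi_{n-1})^++8d^2\qquad(p<n<m\le q).\tag{3.7}$$

Second, let $p<q$, $u=x_p-x_q$ and $\sigma=s(p-1,q)$. Then $\|v_p-v_q\|\le2\sqrt\sigma$. By (3.6), the terms of $\langle v_q,u\rangle$ with $k<p$ are nonpositive. Therefore
$$0\le\langle v_p,u\rangle\le M|h(p,q)|+C\sqrt\sigma\,\|u\|.\tag{3.8}$$

**Step II: The endpoints control the size.** We show that, for $p<q$,
$$s(p-1,q)\le C_0h(p,q)+C\big(\|x_p-x_q\|^2+s_p\big).\tag{3.9}$$
Keep $u$ and $\sigma$ as above. Put $E=|h(p,q)|+\|u\|^2+s_p\le3\sigma$ and $d=\max_{p-1\le n\le q}\|x_n-x_q\|$. We have
$$f(x_{n-1})-x_q=\big(f(x_{n-1})-f(x_q)\big)+\big(f(x_q)-f(x_{p-1})\big)+u+v_p.$$
For $p\le n\le q$, two applications of (2.1) therefore give
$$\|x_n-x_q\|^2\le\langle f(x_{n-1})-x_q,x_n-x_q\rangle\le\rho d^2+3\sqrt E\,d+\langle v_p,u\rangle.$$
Also $\|x_{p-1}-x_q\|^2\le4E$. By (3.8), it follows that $d^2\le C\sqrt{E\sigma}$.

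Now apply (3.7) on $[p-1,q]$ to $\phi_n=\langle Gx_p,x_n-x_q\rangle$. Here $|\phi_{p-1}|,|\phi_p|\le E$ and $\phi_q=0$. Taking $n=p$ gives $\phi_m\le C(E+d^2)$. Taking $m=q$ gives $\phi_n\ge\min\{\phi_{n-1},-Cd^2\}$. Hence $|\phi_n|\le C(E+d^2)$ throughout the interval.

It follows that $\sigma\le C\sqrt{E\sigma}$, so $\sigma\le C_0E$. Finally, (2.1) implies $h(p,q)\ge-C(\|u\|^2+s_p)$, and (3.9) follows.

**Step III: A long partition has a small piece.** We show that for each $\delta>0$ there is $K$ such that every choice of $p_0<\dots<p_K$ satisfies
$$\min_is(p_{i-1},p_i)\le\delta\,s(p_0,p_K).\tag{3.10}$$
We may assume that $\sigma=s(p_0,p_K)>0$. Let $p_0<n_1<\dots<n_N\le p_K$. By (3.8), Lemma 2.4 applies to $\xi_i=x_{n_i}$ and $\zeta_i=v_{n_i}$ with the bound $C\sigma$. For $n<m$, inequality (2.1) gives
$$2\langle v_n+v_m,x_n-x_m\rangle\ge2\langle v_m-v_n,x_n-x_m\rangle\ge\|x_n-x_m\|^2-\rho^2\|x_{n-1}-x_{m-1}\|^2.$$
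Consequently,
$$\sum_{i<j}\frac{\|x_{n_i}-x_{n_j}\|^2-\rho^2\|x_{n_i-1}-x_{n_j-1}\|^2}{j-i}\le CN\sigma.\tag{3.11}$$

First take the $n_i$ consecutive, and let $Y=\sum_{i<j}\|x_{n_i}-x_{n_j}\|^2/(j-i)$. The corresponding shifted sum is at most $Y+N\sigma$, so $Y\le CN\sigma$. Sum the inequalities
$$\|x_{n_i}-x_{n_{i+1}}\|^2\le2\|x_{n_i}-x_{n_j}\|^2+2\|x_{n_{i+1}}-x_{n_j}\|^2$$
with weights $1/(j-i)$, over $i\le N/2$ and $j\ge i+2$. This gives
$$\sum_{i\le N/2}\|x_{n_i}-x_{n_{i+1}}\|^2\le CN\sigma/\log N.$$

Fix $\varepsilon\in(0,1)$ and an integer $L>2/\varepsilon$. If $N=N_1(\varepsilon)$ is large enough, some run of $L+1$ consecutive iterates has diameter $d$ with $8d^2\le\varepsilon\sigma$. Consider $\phi_n$ from (3.7) on this run.

If all its increments exceeded $\varepsilon\sigma$ in absolute value, then by (3.7) a negative increment could only be followed by a negative one. The total variation would then be at most $2\sigma<L\varepsilon\sigma$, which is impossible. So among any $N_1$ consecutive indices in $(p_0,p_K]$ there is one with $s_n\le2\varepsilon\sigma$.

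Now let $N\ge2$ be arbitrary and $K\ge N(N_1+2)$. Choose $n_1<\dots<n_N$ with $s_{n_i}\le2\varepsilon\sigma$, so that each $[n_i,n_{i+1}]$ contains a whole piece $[p_{l-1},p_l]$. We average over $i<j$ with weights proportional to $1/(j-i)$.

By (3.11), the average of $\|x_{n_i}-x_{n_j}\|^2$ is at most $C\sigma(1/\log N+\sqrt\varepsilon)$. The same bound holds for the average of $h(n_i,n_j)$. This follows from Lemma 2.4 with $\zeta_i=Gx_{n_i}$, since
$$h(n,m)\le\tfrac12\langle Gx_n+Gx_m,x_n-x_m\rangle+\|x_n-x_m\|^2.$$
By (3.9), the bound then holds for the average of $s(n_i,n_j)$. Taking $\varepsilon$ small and $N$ large proves (3.10).

**Step IV: Induction on the multipliers.** Put
$$\mathfrak m(p,q)=\max_{p\le n\le q}\sum_{p<k<n}t_{nk}\le M.$$
For $\mu\ge0$, let $\mathcal P(\mu)$ be the following statement: there is $L_\mu\ge0$ such that
$$\sum_{p<n\le q}s_n\le L_\mu\,s(p,q)\quad\text{whenever }\mathfrak m(p,q)<\mu.$$
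The statement $\mathcal P(0)$ is vacuous, and $\mathcal P(\mu)$ for some $\mu>M$ gives $\sum s_n<\infty$. It therefore suffices to prove that $\mathcal P(\mu)$ implies $\mathcal P(\mu+\delta)$, for a small $\delta\in(0,1)$ depending only on $\rho$ and $M$.

Assume $\mathcal P(\mu)$, and let $\mathfrak m(p_*,q_*)<\mu+\delta$. Starting from $p_*$, cut $[p_*,q_*]$ into successive pieces $[o,n]$, where $n>o$ is the least index with $\mathfrak m(o,n)\ge\mu$. A remainder with $\mathfrak m<\mu$ may be left over. On each piece, and on the remainder, the sum of the $s_k$ is at most $L_\mu+1$ times the size.

Collect the pieces into successive groups of $K$. In each complete group, select a piece $[o_n,n]$ by (3.10). Call $n$ a *mark*, and put $\epsilon_n=s(o_n,n)\ge s_n$. Every mark satisfies
$$\sum_{o_n<k<n}t_{nk}\ge\mu,\qquad\sum_{p_*<k\le o_n}t_{nk}<\delta.\tag{3.12}$$
If $n'<n<n''$ are marks, then also
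$$\epsilon_n\le\delta\,s(n',n'').\tag{3.13}$$

Successive marks are at most $2K$ pieces apart, and the first and last marks are within $2K$ pieces of the ends. So $\mathcal P(\mu+\delta)$ will follow once we show that all marks $n_0<\dots<n_R$ satisfy
$$\sum_{l=1}^Rs(n_{l-1},n_l)\le A\,s(n_0,n_R),\qquad A=4+4C_0.\tag{3.14}$$

To prepare for this, let $n$ be a mark and $r\ge0$. Define
$$\mathcal K_n(r)=\{k:p_*<k\le o_n,\ s(k-1,n)\le r\},$$
$$\mu_n(r)=\sum_{o_n<k<n}t_{nk}+\sum_{k\in\mathcal K_n(r)}t_{nk}\in[\mu,\mu+\delta),$$
$$e_n(r)=\sqrt{\epsilon_n}+\sum_{k\in\mathcal K_n(r)}t_{nk}\sqrt{s(k-1,n)}\le\sqrt{\epsilon_n}+\delta\sqrt r.$$

Let $p<q$ be marks, $u=x_p-x_q$ and $r\ge s(p-1,q)$. Strong monotonicity of $I-f$ gives
$$(1-\rho)\|u\|^2\le\langle v_q-v_p,u\rangle+(\sqrt{\epsilon_p}+\sqrt{\epsilon_q})\|u\|.$$
Discard from $v_p$ and $v_q$ the terms not counted in $\mu_p(r)$ and $\mu_q(r)$. All of them have $k<p$, so by (3.6) the right side does not decrease. The remaining terms of $v_n$ satisfy $\|g_k-Gx_n\|\le4\sqrt{s(k-1,n)}$. Also, $\langle Gx_q,u\rangle\le h(p,q)$ by monotonicity of $G$. Therefore
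$$(1-\rho)\|u\|^2\le\big(\mu_q(r)-\mu_p(r)\big)h(p,q)+C\big(e_p(r)+e_q(r)\big)\|u\|.\tag{3.15}$$

By (3.9), $s(p-1,q)\le C(s(p,q)+\epsilon_p)$. Taking $r=s(p-1,q)$ in (3.15), and then using (3.9) again, we obtain
$$\|u\|^2\le C\big(\delta s(p,q)+\epsilon_p+\epsilon_q\big),\tag{3.16}$$
$$s(p,q)\le C_0h(p,q)+C\big(\delta s(p,q)+\epsilon_p+\epsilon_q\big).\tag{3.17}$$

**Step V: Proof of (3.14).** Suppose that (3.14) fails, and choose a violating list with $R$ minimal. Note that $R>A\ge4$. Put
$$\tau_l=\sum_{i=1}^ls(n_{i-1},n_i),\qquad V=\tau_R,\qquad\sigma=s(n_0,n_R)<V/A.$$
If $j\ge i+2$, then $s(n_i,n_j)<\tau_j-\tau_i$, since otherwise the marks between $n_i$ and $n_j$ could be deleted. In particular, the $\tau_l$ are distinct. Every shorter list satisfies (3.14), so
$$(\tau_j-\tau_i)/A\le s(n_i,n_j)\le\tau_j-\tau_i\qquad(1\le i<j\le R-1).\tag{3.18}$$

Partition $\mathbb R$ into cells $J_1,\dots,J_{R-1}$ according to the nearest of the points $\tau_1,\dots,\tau_{R-1}$. Put $w_l=\min\{|J_l|,V\}$. Then $\sum w_l\le3V$, and (3.13) gives $\epsilon_{n_l}\le2\delta w_l$. Summing (3.17), we obtain
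$$V-2\sigma\le C_0\Sigma+C\delta V,\qquad\text{where }\ \Sigma=\sum_{l=1}^{R-2}h(n_l,n_{l+1}).\tag{3.19}$$

To estimate $\Sigma$, set $\xi(t)=x_{n_l}$ on $J_l$, and define
$$\Sigma_\ell=\frac1\ell\int_{\mathbb R}\langle G\xi(t),\xi(t)-\xi(t+\ell)\rangle\,dt.$$
Then $\Sigma_\ell=\Sigma$ for small $\ell$, and $\Sigma_V\le2\sigma$. Moreover,
$$\Sigma_\ell-\Sigma_{2\ell}=\frac1{2\ell}\int_{\mathbb R}\langle G\xi(t)-G\xi(t-\ell),\,\xi(t)-\xi(t+\ell)\rangle\,dt.$$
This integrand vanishes unless $t-\ell$, $t$ and $t+\ell$ lie in three different cells. In that case the point $\tau_l$ nearest to $t$ is within $\ell$ of $t$. The points nearest to $t\pm\ell$ are then within $4\ell$ of $\tau_l$, so $\|\xi(t)-\xi(t\pm\ell)\|^2\le4\ell$. The Cauchy-Schwarz inequality now gives
$$\Sigma\le2\sigma+\sum_\ell\frac1\ell\int_{\mathbb R}\min\{4\ell,\|\xi(t)-\xi(t+\ell)\|^2\}\,dt,\tag{3.20}$$
where $\ell$ runs through $V/2,V/4,\dots$.

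Only those $t$ for which $t$ and $t+\ell$ lie in different cells contribute to (3.20). Let $p<q$ be the marks of these two cells. Put $t$ in the set $\mathcal R_\ell$ if both cells have $w_l\le\ell/4$, and in the set $\mathcal I_\ell$ otherwise.

*The sets $\mathcal I_\ell$.* Assign $t$ to whichever of its two cells has the larger $w_l$, so that $\ell<4w_l$. Each cell receives a set of measure at most $2\ell$. Hence $\sum_\ell|\mathcal I_\ell|\le CV$.

For such $t$ we have $s(p,q)\le6w_l$. By (3.16), the integrand in (3.20) is at most $\min\{4\ell,C\delta w_l\}\le C\sqrt{\delta\ell w_l}$. The total contribution of these sets is therefore at most
$$C\sum_l\sum_{\ell<4w_l}\sqrt{\delta\ell w_l}\le C\sqrt\delta\,V.$$

*The sets $\mathcal R_\ell$.* Here (3.18) gives $\ell/(2A)\le s(p,q)\le2\ell$, and we have $\epsilon_p,\epsilon_q\le\delta\ell$. For small $\delta$, inequality (3.17) yields
$$\ell/(4C_0A)\le h(p,q)\le2\ell.$$
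Choose $C_1$ so that $r=C_1\ell\ge s(p-1,q)$, and divide (3.15) by $h(p,q)$. This gives
$$\frac{1-\rho}{2\ell}\|x_p-x_q\|^2\le\mu_q(r)-\mu_p(r)+\frac{CA}{\sqrt\ell}\big(e_p(r)+e_q(r)\big).$$

The difference $\mu_q(r)-\mu_p(r)$ is the increment over $[t,t+\ell]$ of a step function whose oscillation is at most $\delta$. Its integral over $\mathbb R$ is thus at most $\delta\ell$, and its integral over $\mathcal R_\ell$ is at most $\delta(\ell+|\mathcal I_\ell|)$. These bounds sum over $\ell$ to at most $C\delta V$.

For the last term, summing geometric series and using (3.12) gives
$$\sum_{\ell\ge4w_l}\frac{e_{n_l}(C_1\ell)}{\sqrt\ell}\le C\Big(\sqrt{\epsilon_{n_l}/w_l}+\delta\Big)\le C\sqrt\delta.$$
The cell $J_l$ is involved on a subset of $\mathcal R_\ell$ of measure at most $2w_l$. So the total contribution of the sets $\mathcal R_\ell$ is at most $CA\sqrt\delta\,V$.

Combining these estimates with (3.19) and (3.20), we find
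$$V\le(2+2C_0)\sigma+CA\sqrt\delta\,V.$$
For $\delta$ small, depending only on $\rho$ and $M$, this gives $V\le A\sigma$. This contradiction proves (3.14) and the theorem. ∎

Say that the parameters are *admissible* for a class of mappings if (1.2) converges strongly to $\bar x$ for every $f$ in the class, every Hilbert space, all $S,T,\lambda$ as in Section 1 and all starting points.

**Corollary 3.4.** *Let $\{\theta_n\}\subset[0,1]$.*

(i) *If $\{\kappa_n\}$ is nonincreasing, the parameters are admissible for Meir-Keeler contractions if and only if $\inf\kappa_n>0$.*

(ii) *If $\{\kappa_n\}$ is nonincreasing, they are admissible for contractions of order $a>0$ if and only if $\limsup\kappa_n(\log n)^{4/a}=\infty$.*

(iii) *If $\sup\theta_n<1$, they are admissible for Banach contractions if and only if $\sum\kappa_n=\infty$.*

*Proof.* In view of Lemma 2.1 and Theorems 3.1–3.3, only necessity in (iii) remains. Suppose that $B=\sum\kappa_n/(1-\sup\theta_n)$ is finite. Take $H=\mathbb R$, $S=P_{[-1,1]}$, $T=0$ and $\lambda=1$, so that $\Gamma=\{0\}$. Let $f\equiv x_0=x_1=1+B$.

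As long as $y_n\ge1$, the algorithm reads
$$x_n-x_{n+1}=\theta_n(x_{n-1}-x_n)+\kappa_n.$$
The increments of this recursion have sum at most $B$. By induction, $y_n\ge x_{n+1}\ge1$ for all $n$. ∎

## 4. Application and example

**4.1. Application to the split feasibility problem.** Let $A:H_1\to H_2$ be a nonzero bounded linear operator between Hilbert spaces. Let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets with $\Gamma=C\cap A^{-1}(Q)\ne\emptyset$. Take $S=A^*(I-P_Q)A$, and let $T$ be the normal cone of $C$. Then
$$U=P_C\big(I-\lambda A^*(I-P_Q)A\big),\qquad0<\lambda\le2/\|A\|^2,$$
and Theorems 3.2 and 3.3 apply. The example of Theorem 3.1 is the case $A=I$, $Q=\ell_2$, $C=\Gamma$. Hence conditions (i) and (ii) of Corollary 3.4 remain exact within this smaller class of problems.

**4.2. An example of parameter choices.** Let $\alpha_n=\frac12$, let $\{\gamma_n\}$ be nonincreasing and let $\sup\theta_n<1$. Table 1 follows from Corollary 3.4.

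Table 1. Admissibility of vanishing parameters $\gamma_n$.

| Order of $\gamma_n$ | Banach | Order $a>0$ | Meir-Keeler |
|---|---|---|---|
| $(\log n)^{-b}$, $0<b<4/a$ | yes | yes | no |
| $(\log n)^{-b}$, $b\ge4/a$ | yes | no | no |
| $n^{-b}$, $0<b\le1$ | yes | no | no |
| $n^{-b}$, $b>1$ | no | no | no |

## 5. Conclusion

For the nested inertial hybrid algorithm (1.2), the admissible relaxation depends on the class of the contraction.

(i) For Meir-Keeler contractions, the positive lower bound on $\alpha_n\gamma_n$ assumed in [7] cannot be replaced by any monotone decay to zero, whatever inertial parameters in $[0,1]$ are prescribed.

(ii) For contractions of order $a$ and nonincreasing depths, the threshold is $(\log n)^{-4/a}$. Convergence can fail at the threshold itself.

(iii) For every Banach contraction, the divergence of $\sum\alpha_n\gamma_n$ is sufficient.

The examples behind (i) and (ii) are infinite dimensional. We have not determined the corresponding thresholds in a fixed finite dimension.
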